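\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\def\T{\top}
\def\Y{\mathbf{Y}}
\def\I{\mathbb{I}}
\def\one{\mathbf{1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}

\title{Jointly calibrated Bayesian inference on covariance matrices with many weak factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Factor models are a standard Bayesian tool for estimating a $p\times p$ covariance matrix from $n$ observations. The FABLE posterior approximation of Chattopadhyay, Zhang and Dunson avoids Markov chain sampling by pre-estimating the factors. Its coverage theory treats one entry at a time, and it requires a fixed number of pervasive factors and $\sqrt n/p\to0$. In this article, we split the variables into three groups that act as instruments for one another. The resulting posterior is still sampled directly, and it reproduces the joint sampling law of the entries of its center. For a fixed number of factors, its entrywise credible intervals have exact limiting coverage and the known-factor variance whenever the weakest factor has strength $\theta\gg1+\sqrt{p/n}$. No estimator attains this limit uniformly when that condition fails. For pervasive factors, the credible band for the whole matrix has exact limiting coverage if $p\to\infty$ and $\log p=o(\sqrt n)$, and any fixed inflation makes it valid for $\log p=o(n)$. This answers both coverage questions left open by those authors. The theory allows as many as $o(n)$ factors, and it sharpens the contraction rates.
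\end{abstract}

\section{Introduction}

Many studies record $p$ variables on $n$ units and ask how the variables covary. When $p$ is large, a common choice is the factor model, under which the covariance matrix is $\Psi=\Lambda\Lambda^\T+\Sigma$ for a $p\times k$ loadings matrix $\Lambda$ and a diagonal $\Sigma$. Bayesian versions of this model have a well-developed theory of posterior concentration \citep{bd11,pati14}. However, they are fitted by Markov chain Monte Carlo, which is slow for large $p$, and concentration alone does not give coverage of credible sets.

\cite{czd} proposed FABLE, which estimates the factors by a singular value decomposition (SVD) and then samples from $p$ conjugate regression posteriors. Their theory takes $k$ fixed and the factors pervasive, meaning that the smallest eigenvalue $\theta$ of $\Lambda^\T\Lambda$ is of order $p$. It gives the relative contraction rate $\sqrt{\log n/n}+p^{-1/2}$. If also $\sqrt n/p\to0$, each fixed entry of the posterior center has a normal limit. The posterior variance differs from the variance of that limit, so one inflation coefficient is tuned to make coverage correct on average over entries. The authors ask whether $\sqrt n/p\to0$ can be relaxed, and whether coverage can be guaranteed jointly over the entries.

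The closest later result is that of \cite{md26}, who remove the need to know $k$. They assume pervasive factors, spherical errors and $p\asymp n$, and they also calibrate on average. In the frequentist literature, the condition $\sqrt n/p\to0$ goes back to \cite{bai03}. For pervasive factors it can be avoided by maximum likelihood \citep{baili12}. \cite{ycf} construct intervals for single entries of $\Lambda\Lambda^\T$ under incoherence and signal-to-noise conditions involving logarithmic factors. \cite{baing23}, \cite{cy24} and \cite{fyz24} prove normal limits for suitably aligned principal component estimates when factors are weak. \cite{zbc26} give simultaneous intervals for loadings, factors and common components with a fixed number of pervasive factors; for loadings they need $\sqrt{n\log(pn)}=o(p)$ and polynomially large $p$. Several of these papers allow non-Gaussian, dependent or missing data, which we do not consider.

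Our focus is a modification of FABLE, called IV-FABLE, with stronger guarantees under weaker assumptions. The statements below concern variables whose loadings are bounded away from zero in norm, as in \cite{czd}.
\begin{enumerate}
\item[(i)] For fixed $k$, every entrywise credible interval has exact limiting coverage, with the same sampling variance as FABLE, whenever $\theta/(1+\sqrt{p/n})\to\infty$. This condition is necessary for any estimator to attain that limit uniformly. For pervasive factors it says only that $p\to\infty$.
\item[(ii)] The posterior is calibrated jointly. For a fixed number of pervasive factors, the band for all entries is asymptotically exact when $\log p=o(\sqrt n)$, which is the largest range for the underlying Gaussian approximation. Its width is correct to first order when $\log p=o(n)$.
\item[(iii)] The number of factors may grow, as fast as $k=o(n)$ when they are strong enough. We assume no bound on the condition number of $\Lambda$.
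\item[(iv)] Under the assumptions of \cite{czd}, the contraction rate for $\Psi$ improves to $n^{-1/2}$. The rate for $\Sigma$ improves from $(\log p/n)^{1/3}+p^{-1/2}$ to $\sqrt{\log p/n}$.
\end{enumerate}
A modification is needed, because the coverage of FABLE itself can tend to zero when $p=o(\sqrt n)$.

The construction draws on older ideas. Using some variables as instruments for others in factor analysis is due to \cite{mad64}; see also \cite{hag82}. \cite{am22} obtain instruments in weak factor models by splitting the time periods. Our scaling matrix is a form of Spearman's triad identity, which also underlies three-view moment methods \citep{ahk12}. Treating the factor covariance as a free parameter is the parameter expansion of \cite{gd09}. What we add is that, with principal components of disjoint groups of variables as instruments, the first-stage errors enter only through products of independently oriented matrices. Their bias therefore cancels however slowly they tend to zero.

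Section~\ref{sec:method} describes the method. Section~\ref{sec:theory} states the results on contraction, coverage and sharpness, and Section~\ref{sec:disc} discusses their limits. All proofs are in the Supplementary Material.

\section{Proposed Methodology}\label{sec:method}

\subsection{Overview}

The data matrix $\Y=[y^{(1)},\ldots,y^{(p)}]\in\mathbb R^{n\times p}$ follows the model
\begin{equation}\label{eq:model}
\Y=M\Lambda^\T+E .
\end{equation}
Here $M\in\mathbb R^{n\times k}$ has independent $N(0,1)$ entries and $\Lambda$ has rows $\lambda_j^\T$. The columns $\epsilon^{(j)}\sim N_n(0,\sigma_j^2\I_n)$ of $E$ are independent of each other and of $M$. The targets are $L=\Lambda\Lambda^\T$, $\Sigma=\diag(\sigma_1^2,\ldots,\sigma_p^2)$ and $\Psi=L+\Sigma$. We write $\|\cdot\|$ for the Euclidean and operator norms, $s_k(\cdot)$ for the $k$th largest singular value, and $\sym(A)=(A+A^\T)/2$.

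Give each variable a label $b(j)$, drawn uniformly from $\{1,2,3\}$ and independently of everything else. Let $U_b\in\mathbb R^{n\times k}$ hold the leading $k$ left singular vectors of the submatrix $\Y_b$ of columns with label $b$, and put $C_{ab}=U_a^\T U_b$. Set $a(j)=3$ if $b(j)=2$ and $a(j)=2$ otherwise. Thus group $a(j)$ is neither group $1$ nor the group containing $j$. Define
\begin{equation}\label{eq:x}
H=\sym\bigl(C_{12}C_{32}^{-1}C_{31}\bigr),\qquad
x_j=n^{-1/2}H^{1/2}\,C_{a(j)1}^{-1}\,U_{a(j)}^\T y^{(j)} .
\end{equation}
This regresses $y^{(j)}$ on $U_1$ with $U_{a(j)}$ as instrument, and then rescales by $H^{1/2}$. We set all $x_j=0$ if a group has fewer than $k$ variables, if an inverse does not exist, or if $H$ is not positive definite.

For positive hyperparameters $\tau^2,\gamma_0,\delta_0^2$, let $n_\tau=n+\tau^{-2}$, $\gamma_n=\gamma_0+n+k$, and
\[
\mu_j=\frac{n}{n_\tau}x_j,\qquad
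\gamma_n\delta_j^2=\gamma_0\delta_0^2+\bigl(\|y^{(j)}\|^2-n_\tau\|\mu_j\|^2\bigr)_+ .
\]
One posterior sample consists of $p$ independent pairs $(\wt\lambda_j,\wt\sigma_j^2)$ and an independent matrix $\wt\Omega$:
\begin{equation}\label{eq:draw}
\begin{gathered}
\wt\sigma_j^2\sim\mathrm{IG}\Bigl(\frac{\gamma_n}2,\frac{\gamma_n\delta_j^2}2\Bigr),\qquad
\wt\lambda_j\mid\wt\sigma_j^2\sim N_k\Bigl(\mu_j,\frac{\wt\sigma_j^2}{n_\tau}\I_k\Bigr),\\
n\wt\Omega^{-1}\sim\mathrm{Wishart}_k(n+k+1,\I_k).
\end{gathered}
\end{equation}
We return $\wt L=\wt\Lambda\wt\Omega\wt\Lambda^\T$, $\wt\Sigma=\diag(\wt\sigma_j^2)$ and $\wt\Psi=\wt L+\wt\Sigma$. Their law given the data and labels is the IV-FABLE posterior $\wt\Pi$. Like the FABLE posterior, it is defined by its sampling scheme. Its center is
\[
T_{uv}=\mu_u^\T\mu_v+(1+k/n)\,\delta_u^2\,\one(u=v).
\]

The first line of \eqref{eq:draw} has the form of the FABLE update without inflation. The matrix $\wt\Omega$ accounts for the sampling variability of $M^\T M/n$, which all entries share. The extra $k$ degrees of freedom in $\gamma_n$ and in the Wishart law keep the draws centered when $k$ is large. After the three SVDs and \eqref{eq:x}, a sample in factored form costs $O(pk+k^3)$ operations.

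\subsection{Removing the Pre-estimation Bias}

Put $\Omega=M^\T M/n$ and $U_0=M\Omega^{-1/2}/\sqrt n$, so that $U_0$ is an orthonormal basis of the factor space. Define
\[
R_b=U_0^\T U_b,\qquad Z_b=U_bR_b^{-1}-U_0,\qquad N_{ab}=Z_a^\T Z_b,\qquad \nu=\max_{a\ne b}\|N_{ab}\| .
\]
The matrix $Z_b$ is the error of the $b$th subspace estimate. We set $Z_b=0$ when this formula is undefined.

\begin{proposition}\label{prop:id}
Suppose that $R_1,R_2,R_3$ are invertible and $\nu\le1/10$. Then $H$ is positive definite, and there is an orthogonal matrix $Q$ such that, for all $j$,
\begin{equation}\label{eq:id}
Q^\T x_j=A_{a(j)}\xi_j,\qquad \xi_j=\Omega^{1/2}\lambda_j+n^{-1/2}(U_0+Z_{a(j)})^\T\epsilon^{(j)} .
\end{equation}
Here $A_a=B^{1/2}(\I_k+N_{a1})^{-1}$ and $B=\sym\{(\I_k+N_{12})(\I_k+N_{32})^{-1}(\I_k+N_{31})\}$.
\end{proposition}

Regression on a single $U_b$ is attenuated by $R_b$, which depends on the squared error $Z_b^\T Z_b$. Neither quantity appears in $A_a$. Only the products $Z_a^\T Z_b$ with $a\ne b$ remain, and these are smaller by a factor of order $\sqrt{k/n}$.

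\subsection{Choosing the Rank}

Let $e_1\ge\cdots\ge e_n$ be the eigenvalues of $\Y\Y^\T$, and let $\wh s^{\,2}=\max_j\|y^{(j)}\|^2/n$. If $k$ is unknown, one can use
\[
\wh k=\#\bigl\{i:\ e_i-e_n>25\,\wh s^{\,2}(n+\sqrt{np})\bigr\}.
\]
The constant is chosen to keep the proof short and is not tuned for small samples. We state our results for known $k$. By Proposition~\ref{prop:key}(d), they also hold with $\wh k$ when $\log p=O(n)$.

\section{Theoretical Support}\label{sec:theory}

\subsection{Setup and Assumptions}

The data follow \eqref{eq:model} with true values $\Lambda_0,\Sigma_0$, and we write $L_0=\Lambda_0\Lambda_0^\T$ and $\Psi_0=L_0+\Sigma_0$. These matrices, $p$, $k$ and all indices may depend on $n$. The symbols $P_0,E_0$ refer to the data and the labels, while $P$ and $O_P$ also include one posterior sample. Define
\[
\theta_n=s_k^2(\Lambda_0),\qquad \kappa_n^2=\frac1{\theta_n}+\frac{p}{n\theta_n^2}.
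\]

\begin{assumption}\label{a:bd}
For a constant $C_0$ and all $j$, $\|\lambda_{0j}\|\le C_0$ and $C_0^{-1}\le\sigma_{0j}\le C_0$.
\end{assumption}
\begin{assumption}\label{a:str}
$\kappa_n\to0$, or equivalently $\theta_n/(1+\sqrt{p/n})\to\infty$.
\end{assumption}
\begin{assumption}\label{a:k}
$k=o(n)$, $\kappa_n^2k=o(\sqrt n)$ and $\log k=o(\theta_n)$.
\end{assumption}
\begin{assumption}\label{a:hyp}
The values of $\tau^2,\gamma_0,\delta_0^2$ do not depend on $n$.
\end{assumption}

The quantity $\kappa_n$ is the rate at which an SVD estimates the factor space \citep{cz18}. Assumption~\ref{a:str} thus asks for a blessing of dimension, at no particular speed. For fixed $k$ it implies Assumption~\ref{a:k}. Assumptions 3.1--3.4 of \cite{czd} imply all four of ours, with $\kappa_n^2\asymp1/p$. Their Assumption 3.5, that $\sqrt n/p\to0$, is never used. For growing $k$ and $\theta_n\asymp p/k$, our assumptions allow $k=o(n^{3/4})$ when $p\asymp n$, and every $k=o(n)$ when $p\ge n^{3/2}$.

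Throughout, $J\subseteq\{1,\ldots,p\}$ is a nonempty deterministic set of variables of interest. We put $\ell=\log(e|J|)$, assume $\ell=o(n)$, and write $h_n=\sqrt{(k+\ell)/n}$. The next result is the basis of the theorems. Its part (c) compares IV-FABLE with an estimator that knows the factor space.

\begin{proposition}\label{prop:key}
Suppose Assumptions~\ref{a:bd}--\ref{a:k} hold. Then the hypotheses of Proposition~\ref{prop:id} hold with probability tending to one. With $X=[x_1,\ldots,x_p]^\T$,
\begin{enumerate}
\item[(a)] $\max_b\|Z_b\|=O_P(\kappa_n)$ and $\nu=O_P(\kappa_n^2\sqrt{k/n})$;
\item[(b)] $\max_{j\in J}\|Q^\T x_j-\lambda_{0j}\|=O_P(h_n)$ and $\|XQ-\Lambda_0\|=O_P(\|\Lambda_0\|\sqrt{k/n}+\sqrt{p/n})$;
\item[(c)] $\sqrt n\max_{u,v\in J}\bigl|x_u^\T x_v-n^{-1}y^{(u)\T}U_0U_0^\T y^{(v)}\bigr|=O_P(\kappa_n\sqrt\ell+\kappa_n^2k/\sqrt n)$;
\item[(d)] $P_0(\wh k=k)\to1$ if $\log p=O(n)$.
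\end{enumerate}
\end{proposition}

\subsection{Posterior Contraction Rates}

\begin{theorem}\label{thm:con}
Suppose Assumptions~\ref{a:bd}--\ref{a:hyp} hold and $\log p=o(n)$. Let $\omega_n^2=(k+p/\|L_0\|)/n$. For every $D_n\to\infty$,
\begin{enumerate}
\item[(a)] $E_0\wt\Pi\bigl\{\|\wt L-L_0\|/\|L_0\|>D_n(\omega_n+\omega_n^2)\bigr\}\to0$;
\item[(b)] $E_0\wt\Pi\bigl\{\|\wt\Sigma-\Sigma_0\|>D_n(\sqrt{\log p/n}+k/n)\bigr\}\to0$;
\item[(c)] $E_0\wt\Pi\bigl\{\|\wt\Psi-\Psi_0\|/\|\Psi_0\|>D_n(\omega_n+\omega_n^2)\bigr\}\to0$.
\end{enumerate}
\end{theorem}

For a fixed number of pervasive factors, $\omega_n\asymp n^{-1/2}$. All three rates are then of smaller order than those in Theorem 3.7 of \cite{czd}. The proof is in Section~\ref{s:con}.

\subsection{Uncertainty Quantification}

Let $W$ be a symmetric $k\times k$ matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Let $z_j\sim N_k(0,\I_k)$ and $g_j\sim N(0,1)$, with all these variables independent. For $u,v\in J$, define
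\begin{equation}\label{eq:G}
G_{uv}=\lambda_{0u}^\T W\lambda_{0v}+\sigma_{0v}\lambda_{0u}^\T z_v+\sigma_{0u}\lambda_{0v}^\T z_u+\sqrt2\,\sigma_{0u}^2g_u\one(u=v).
\end{equation}
The variance of $G_{uv}$ is
\[
\mathcal S_{0,uv}^2=\begin{cases}
\sigma_{0v}^2\|\lambda_{0u}\|^2+\sigma_{0u}^2\|\lambda_{0v}\|^2+\|\lambda_{0u}\|^2\|\lambda_{0v}\|^2+(\lambda_{0u}^\T\lambda_{0v})^2,&u\ne v,\\
2(\|\lambda_{0u}\|^2+\sigma_{0u}^2)^2,&u=v.
\end{cases}
\]
This is the variance in Theorem 3.9 of \cite{czd}. Off the diagonal, it is smaller than the corresponding variance for the sample covariance by $\sigma_{0u}^2\sigma_{0v}^2$. Our main result says that $G$ describes both the sampling error and the posterior spread.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:bd}--\ref{a:hyp} hold and $\ell=o(n)$. Let
\[
r_n=(\kappa_n+h_n)\sqrt\ell+\frac{\kappa_n^2k}{\sqrt n}+\Bigl(\frac kn\Bigr)^{1/4}.
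\]
On an extension of the probability space there are a posterior sample $\wt\Psi$ and two arrays $G,\wt G$ with the law \eqref{eq:G}, such that $\wt G$ is independent of the data and labels, and
\[
\max_{u,v\in J}\bigl|\sqrt n(T_{uv}-\Psi_{0,uv})-G_{uv}\bigr|
+\max_{u,v\in J}\bigl|\sqrt n(\wt\Psi_{uv}-T_{uv})-\wt G_{uv}\bigr|=O_P(r_n).
\]
\end{theorem}

The proof is in Section~\ref{s:main}. To state the consequences for coverage, fix $\alpha\in(0,1)$. Obtain $\wh{\mathcal S}_{uv}$ from $\mathcal S_{0,uv}$ by substituting $(\mu_j,\delta_j)$ for $(\lambda_{0j},\sigma_{0j})$. Let $\wh t$ be the posterior $(1-\alpha)$-quantile of $\max_{u,v\in J}\sqrt n|\wt\Psi_{uv}-T_{uv}|/\wh{\mathcal S}_{uv}$, and put
\[
\mathcal B(c)=\bigl\{\Psi:\ |\Psi_{uv}-T_{uv}|\le c\,\wh t\,\wh{\mathcal S}_{uv}/\sqrt n\ \text{ for all }u,v\in J\bigr\}.
\]
Thus $\mathcal B(1)$ is a simultaneous credible band of level $1-\alpha$. A rectangle is a product of closed intervals, possibly unbounded, indexed by $J\times J$.

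\begin{theorem}\label{thm:cov}
Suppose Assumptions~\ref{a:bd}--\ref{a:hyp} hold.
\begin{enumerate}
\item[(a)] If $\mathcal S_{0,uv}$ is bounded away from zero, then $\sqrt n(T_{uv}-\Psi_{0,uv})/\mathcal S_{0,uv}\Longrightarrow N(0,1)$ and
\[
\sup_x\bigl|\wt\Pi\{\sqrt n(\wt\Psi_{uv}-T_{uv})/\mathcal S_{0,uv}\le x\}-\Phi(x)\bigr|\overset{P_0}{\to}0 .
\]
The coverage of the equal-tailed $1-\alpha$ credible interval for $\Psi_{0,uv}$ tends to $1-\alpha$.
\end{enumerate}
Suppose next that $\ell=o(n)$ and $\min_{j\in J}\|\lambda_{0j}\|\ge c_1$ for a constant $c_1>0$.
\begin{enumerate}
\item[(b)] If $r_n\sqrt{k\wedge\ell}\to0$, then $P_0\{\Psi_0\in\mathcal B(1)\}\to1-\alpha$. Moreover, uniformly over rectangles $\mathcal A$,
\begin{align}
P_0\{\sqrt n(\Psi_0-T)_{J\times J}\in\mathcal A\}&=P(G\in\mathcal A)+o(1),\label{eq:rect}\\
\wt\Pi\{\sqrt n(\wt\Psi-T)_{J\times J}\in\mathcal A\}&=P(G\in\mathcal A)+o_P(1).\notag
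\end{align}
\item[(c)] Without the condition in (b), $\liminf P_0\{\Psi_0\in\mathcal B(c)\}\ge1-\alpha$ for every fixed $c>1$, and $\limsup P_0\{\Psi_0\in\mathcal B(c)\}\le1-\alpha$ for every fixed $c\in(0,1)$.
\end{enumerate}
\end{theorem}

Part (a) strengthens Theorems 3.8 and 3.9 of \cite{czd}. The two variances now agree, so each interval is calibrated without an inflation coefficient. For fixed $k$, the condition in (b) reduces to $\kappa_n^2\ell\to0$ and $\ell=o(\sqrt n)$. Under Assumptions 3.1--3.4 of \cite{czd}, we may take $J=\{1,\ldots,p\}$. Part (c) then needs no further condition, and part (b) needs only $\log p=o(\sqrt n)$. The proof is in Section~\ref{s:cov}.

\subsection{Sharpness of the Conditions}

Fix $k$, let $p\to\infty$, and take any numbers $0<\theta_n\le p/k$, with $\kappa_n$ defined from them as before. Let $\Theta_n$ be the set of $(\Lambda_0,\Sigma_0)$ that satisfy Assumption~\ref{a:bd} with $C_0=2$, together with $s_k^2(\Lambda_0)\ge\theta_n$ and $\|\lambda_{01}\|,\|\lambda_{02}\|\ge1/2$. Estimators may be randomized.

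\begin{theorem}\label{thm:low}
There is an estimator $\wh T$ with $\sqrt n(\wh T-\Psi_{0,12})/\mathcal S_{0,12}\Longrightarrow N(0,1)$ along every sequence of parameters in $\Theta_n$ if and only if $\kappa_n\to0$. If $\kappa_n\ge\kappa>0$, there is a finite $K$, depending only on $\kappa$, such that
\[
\liminf_{n\to\infty}\ \inf_{\wh T}\ \sup_{\Theta_n}\ E_0\min\Bigl\{\frac{n(\wh T-\Psi_{0,12})^2}{\mathcal S_{0,12}^2},K\Bigr\}\ \ge\ 1+\frac{\kappa^2}{10\kappa^2+32}.
\]
\end{theorem}

One example shows both that FABLE had to be modified and that the range of $p$ in \eqref{eq:rect} cannot be enlarged.

\begin{proposition}\label{prop:ex}
Let $k=1$ and $\lambda_{0j}=\sigma_{0j}=1$ for all $j$.
\begin{enumerate}
\item[(a)] If $p\to\infty$ and $p=o(\sqrt n)$, the coverage of the equal-tailed FABLE credible interval for $\Psi_{0,12}$ tends to zero, for every fixed inflation coefficient.
\item[(b)] If $\log p/\sqrt n\to c\in(0,\infty)$, then \eqref{eq:rect} fails for $J=\{1,\ldots,p\}$.
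\end{enumerate}
\end{proposition}

Both results are proved in Section~\ref{s:low}.

\section{Discussion}\label{sec:disc}

We have shown that a directly sampled posterior for a factor covariance matrix can be calibrated entry by entry and jointly, with weak factors and a growing rank. For fixed $k$, the entrywise limit of \cite{czd} is attainable exactly when $\kappa_n\to0$. Their extra condition $\sqrt n/p\to0$ is the cost of using a single SVD both to estimate the factors and to fit the loadings.

Several questions remain. The proof uses rotation invariance of Gaussian errors, so other error laws need a new argument. We have not shown that $\kappa_n^2k=o(\sqrt n)$ is necessary, nor that exact bands require $\kappa_n^2\ell\to0$. Proposition~\ref{prop:ex}(b) limits the Gaussian approximation, but it does not exclude exact bands by other means for larger $p$. Finally, our results are asymptotic and we report no numerical experiments. Splitting the variables costs a constant factor in the first stage, and its effect in small samples should be studied.

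\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplementary Material}

The supplement is arranged as follows.
\begin{enumerate}
\item Section~\ref{s:id} proves Proposition~\ref{prop:id}.
\item Sections~\ref{s:con}, \ref{s:main} and \ref{s:cov} prove Theorems~\ref{thm:con}, \ref{thm:main} and \ref{thm:cov}.
\item Section~\ref{s:low} proves Theorem~\ref{thm:low} and Proposition~\ref{prop:ex}.
\item Section~\ref{s:key} proves Proposition~\ref{prop:key} and the lemmas. It relies only on Section~\ref{s:id}.
\end{enumerate}
We drop the subscript $0$ from the true parameters. Bounds involving $j,u,v$ are uniform over $J$, and $C$ denotes constants that do not depend on $n$. We use the notation
\[
\bar\lambda_j=\Omega^{1/2}\lambda_j,\qquad z_j=\frac{U_0^\T\epsilon^{(j)}}{\sigma_j},\qquad
\chi_j=\frac{\|(\I_n-U_0U_0^\T)\epsilon^{(j)}\|^2}{\sigma_j^2},\qquad m_j=\frac{U_0^\T y^{(j)}}{\sqrt n}.
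\]
Given $M$, the variables $z_j\sim N_k(0,\I_k)$ and $\chi_j\sim\chi^2_{n-k}$ are mutually independent. They are therefore also independent of $M$. We have
\begin{equation}\label{eq:oracle}
m_j=\bar\lambda_j+\sigma_jz_j/\sqrt n,\qquad \|y^{(j)}\|^2/n=\|m_j\|^2+\sigma_j^2\chi_j/n .
\end{equation}
Lemma~\ref{l:tail} gives $\|\Omega^{1/2}-\I_k\|=O_P(\sqrt{k/n})$ and $\|z_j\|=O_P(\sqrt{k+\ell})$.

\section{Proof of Proposition~\ref{prop:id}}\label{s:id}

\begin{proof}
We have $U_b=(U_0+Z_b)R_b$ and $U_0^\T Z_b=0$. Hence $C_{ab}=R_a^\T(\I_k+N_{ab})R_b$, which is invertible for $a\ne b$. Substitution in \eqref{eq:x} gives $H=R_1^\T BR_1$. Since $\|B-\I_k\|\le(1+\nu)^2/(1-\nu)-1<1$, both $B$ and $H$ are positive definite. The matrix $Q=H^{1/2}R_1^{-1}B^{-1/2}$ satisfies $Q^\T Q=\I_k$.

Let $a=a(j)$. From $M=\sqrt n\,U_0\Omega^{1/2}$ we get $U_a^\T y^{(j)}=\sqrt n\,R_a^\T\xi_j$. Therefore $x_j=H^{1/2}R_1^{-1}(\I_k+N_{a1})^{-1}\xi_j=QA_a\xi_j$.
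\end{proof}

\section{Proof of Theorem~\ref{thm:con}}\label{s:con}

\subsection{Proof Strategy}

We first control the error variances on a general set $J$, since that bound is used again later. The rate for $L$ then follows from the operator norm bound on the loadings.

Replacing every $\mu_j$ by $Q^\T\mu_j$ changes neither $T$, nor $\wh{\mathcal S}_{uv}$, nor the conditional law of $(\wt L,\wt\Sigma)$. We make this replacement from now on, taking $Q=\I_k$ when Proposition~\ref{prop:id} does not apply. Proposition~\ref{prop:key}(b) then gives $\|\mu_j-\lambda_j\|=O_P(h_n)$. We realize the posterior sample as
\[
\wt\sigma_j^2=\gamma_n\delta_j^2/\wt\chi_j,\qquad \wt\lambda_j=\mu_j+\wt\sigma_j\wt z_j/\sqrt{n_\tau}.
\]
Here $\wt\chi_j\sim\chi^2_{\gamma_n}$, $\wt z_j\sim N_k(0,\I_k)$ and $\wt\Omega$ are independent of each other and of $M$, $E$ and the labels.

\subsection{Proof of part (b)}

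\begin{proof}
Since $\|x_j\|=O_P(1)$, we have $n_\tau\|\mu_j\|^2/n=\|x_j\|^2+O_P(1/n)$. By \eqref{eq:oracle} and Proposition~\ref{prop:key}(c),
\[
n^{-1}\bigl(\|y^{(j)}\|^2-n_\tau\|\mu_j\|^2\bigr)=\sigma_j^2\chi_j/n+O_P\bigl(\sqrt{\ell/n}+k/n\bigr).
\]
By Lemma~\ref{l:tail}, both $\chi_j/n$ and $\wt\chi_j/\gamma_n$ equal $1+O_P(\sqrt{\ell/n}+k/n)$. For the latter, write $\wt\chi_j$ as a $\chi^2_{n+k}$ variable plus an independent $\chi^2_{\gamma_0}$ variable, whose maximum over $J$ is $O_P(\ell)$. In particular, with probability tending to one, the positive part in the definition of $\delta_j^2$ is inactive for all $j\in J$. It follows that
\begin{equation}\label{eq:var}
|\delta_j^2-\sigma_j^2|+|\wt\sigma_j^2-\sigma_j^2|=O_P\bigl(\sqrt{\ell/n}+k/n\bigr),\qquad T_{jj}=\|y^{(j)}\|^2/n+O_P(1/n).
\end{equation}
Take $J=\{1,\ldots,p\}$. Since $E_0\wt\Pi(\cdot)=P(\cdot)$, this proves (b).
\end{proof}

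\subsection{Proof of parts (a) and (c)}

\begin{proof}
By \eqref{eq:var}, Lemma~\ref{l:tail} and $k\le p$, the matrix with rows $\wt\sigma_j\wt z_j^\T/\sqrt{n_\tau}$ has norm $O_P(\sqrt{p/n})$. Lemma~\ref{l:wish} gives $\|\wt\Omega^{1/2}-\I_k\|=O_P(\sqrt{k/n})$. Together with Proposition~\ref{prop:key}(b), these show that $\mathcal E=\wt\Lambda\wt\Omega^{1/2}-\Lambda$ has norm $O_P(\|\Lambda\|\omega_n)$. Part (a) follows from $\|\wt L-L\|\le2\|\Lambda\|\|\mathcal E\|+\|\mathcal E\|^2$.

For large $n$ we have $\|\Psi\|\ge\|L\|\ge1$, so $(\sqrt{\log p/n}+k/n)/\|\Psi\|\le2\omega_n$. Part (c) follows from (a), (b) and the triangle inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{s:main}

\subsection{Proof Strategy}

We expand the sampling error and the posterior spread into four terms each. In both expansions the third term is negligible and the others match the terms of \eqref{eq:G}. The Gaussian variables are constructed by direct coupling, so no high-dimensional central limit theorem is needed.

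\subsection{Proof for the sampling error}

\begin{proof}
For $u\ne v$, Proposition~\ref{prop:key}(c) gives $T_{uv}=m_u^\T m_v+O_P(r_n/\sqrt n)$. For $u=v$ we use the second statement of \eqref{eq:var}. In both cases, \eqref{eq:oracle} yields
\begin{align*}
\sqrt n(T_{uv}-\Psi_{uv})
&=\sqrt n\,\lambda_u^\T(\Omega-\I_k)\lambda_v+\bigl(\sigma_v\bar\lambda_u^\T z_v+\sigma_u\bar\lambda_v^\T z_u\bigr)\\
&\quad+\sigma_u\sigma_v\frac{z_u^\T z_v-k\one(u=v)}{\sqrt n}+\sigma_u^2\frac{\chi_u-(n-k)}{\sqrt n}\one(u=v)+O_P(r_n).
\end{align*}
We treat the four terms in order.
\begin{enumerate}
\item[(i)] Generate $W$ from its conditional law given $\Omega$ under the coupling of Lemma~\ref{l:wish}, using independent randomization. The first term is then $\lambda_u^\T W\lambda_v+O_P(r_n)$.
\item[(ii)] Given $M$, the variable $(\bar\lambda_u-\lambda_u)^\T z_v$ is centered Gaussian with standard deviation $O_P(\sqrt{k/n})$. So replacing $\bar\lambda$ by $\lambda$ in the second term costs $O_P(h_n\sqrt\ell)$.
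\item[(iii)] For $u\ne v$, condition on $z_u$ and apply Lemma~\ref{l:tail}(i). For $u=v$, apply Lemma~\ref{l:tail}(ii). The third term is $O_P(\sqrt{\ell(k+\ell)/n})=O_P(h_n\sqrt\ell)$.
\item[(iv)] Let $g_u$ be the normal variable that Lemma~\ref{l:chi} associates with $\chi_u$. As $|g_u|=O_P(\sqrt\ell)$, the fourth term is $\sqrt2\sigma_u^2g_u\one(u=v)+O_P(\ell/\sqrt n+k\sqrt\ell/n)$. This error is $O_P(h_n\sqrt\ell)$.
\end{enumerate}
The variables $W$, $(z_j)$ and $(g_j)$ are independent, so the array $G$ built from them has the law \eqref{eq:G}.
\end{proof}

\subsection{Proof for the posterior}

\begin{proof}
Put $\varsigma_j=\wt\sigma_j\sqrt{n/n_\tau}$, so that $\varsigma_j=\sigma_j+O_P(h_n)$ by \eqref{eq:var}. We have the exact identity
\begin{align*}
\sqrt n(\wt\Psi_{uv}-T_{uv})
&=\sqrt n\,\mu_u^\T(\wt\Omega-\I_k)\mu_v+\bigl(\varsigma_v\mu_u^\T\wt\Omega\wt z_v+\varsigma_u\mu_v^\T\wt\Omega\wt z_u\bigr)\\
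&\quad+\frac{\varsigma_u\varsigma_v\wt z_u^\T\wt\Omega\wt z_v-k\wt\sigma_u^2\one(u=v)}{\sqrt n}
+\frac{n+k}{\sqrt n}(\wt\sigma_u^2-\delta_u^2)\one(u=v).
\end{align*}
\begin{enumerate}
\item[(i)] Couple $\wt\Omega$ with $\wt W$ by Lemma~\ref{l:wish}, independently of all other variables. The first term is $\mu_u^\T\wt W\mu_v+O_P(r_n)$. Given the $\mu_j$, the difference $\mu_u^\T\wt W\mu_v-\lambda_u^\T\wt W\lambda_v$ is centered Gaussian. Its standard deviation is at most $\sqrt2\|\mu_u\mu_v^\T-\lambda_u\lambda_v^\T\|_{\mathrm F}=O_P(h_n)$, so it is $O_P(h_n\sqrt\ell)$.
\item[(ii)] The vector $\varsigma_v\wt\Omega\mu_u-\sigma_v\lambda_u$ has norm $O_P(h_n)$ and is independent of $\wt z_v$. Thus the second term is $\sigma_v\lambda_u^\T\wt z_v+\sigma_u\lambda_v^\T\wt z_u+O_P(h_n\sqrt\ell)$.
\item[(iii)] Given $\wt\Omega$, the argument in step (iii) above gives
\[
\wt z_u^\T\wt\Omega\wt z_v=\tr(\wt\Omega)\one(u=v)+O_P\bigl(\sqrt{\ell(k+\ell)}\bigr).
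\]
Also $\tr\wt\Omega=k+o_P(1)$ by Lemma~\ref{l:wish}, and $\varsigma_u^2=\wt\sigma_u^2\{1+O(1/n)\}$. The third term is therefore $O_P(h_n\sqrt\ell)$.
\item[(iv)] Apply Lemma~\ref{l:chi} to the $\chi^2_{n+k}$ part of $\wt\chi_u$, and call the resulting normal variable $-\wt g_u$. Then $\wt\chi_u=\gamma_n-\sqrt{2(n+k)}\,\wt g_u+O_P(\ell)$, so
\[
\wt\sigma_u^2-\delta_u^2=\delta_u^2(\gamma_n/\wt\chi_u-1)=\delta_u^2\sqrt{2/(n+k)}\,\wt g_u+O_P(\ell/n).
\]
By \eqref{eq:var}, the fourth term is $\sqrt2\sigma_u^2\wt g_u\one(u=v)+O_P(h_n\sqrt\ell)$.
\end{enumerate}
Build $\wt G$ from $\wt W$, $(\wt z_j)$ and $(\wt g_j)$ as in \eqref{eq:G}. These variables are independent of each other and of the data and labels, which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:cov}}\label{s:cov}

\subsection{Proof of part (a)}

\begin{proof}
For any $\rho_n$ with $r_n=o(\rho_n)$, Theorem~\ref{thm:main} and Markov's inequality give
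\begin{equation}\label{eq:cond}
P\Bigl\{\max_{u,v\in J}|\sqrt n(\wt\Psi_{uv}-T_{uv})-\wt G_{uv}|>\rho_n\Bigm|\text{data, labels}\Bigr\}=o_P(1).
\end{equation}
The conditional law of $\wt G$ is the law of $G$. For $J=\{u,v\}$ we have $r_n\to0$, so we can take $\rho_n\to0$. Both limits follow from $G_{uv}\sim N(0,\mathcal S_{uv}^2)$. The credible interval consequently has endpoints $T_{uv}\pm\{\Phi^{-1}(1-\alpha/2)+o_P(1)\}\mathcal S_{uv}/\sqrt n$, and its coverage tends to $1-\alpha$.
\end{proof}

\subsection{Proof of parts (b) and (c)}

\begin{proof}
The assumptions imply $r_n=o(\sqrt\ell)$. The $\mathcal S_{uv}$ are bounded above and away from zero, and $\wh{\mathcal S}_{uv}/\mathcal S_{uv}=1+O_P(h_n)$. Let $G^*=\max|G_{uv}|/\mathcal S_{uv}$, which is $O_P(\sqrt\ell)$. Since $h_n\sqrt\ell\le r_n$,
\begin{equation}\label{eq:stud}
\max_{u,v\in J}\sqrt n|T_{uv}-\Psi_{uv}|/\wh{\mathcal S}_{uv}=G^*+O_P(r_n).
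\end{equation}
The same holds for the posterior maximum, with $\wt G$ in place of $G$. The law of $G^*$ is continuous; let $q_n$ be its quantile function. Fix a small $\zeta>0$ and put $q^\pm=q_n(1-\alpha\pm\zeta)$. Arguing as in \eqref{eq:cond}, whenever $r_n=o(\rho_n)$ we have, with probability tending to one,
\begin{equation}\label{eq:quant}
q^--\rho_n\le\wh t\le q^++\rho_n .
\end{equation}

For (b), choose $\rho_n$ so that also $\rho_n\sqrt{k\wedge\ell}\to0$. By \eqref{eq:stud} and \eqref{eq:quant}, the coverage of $\mathcal B(1)$ lies between $P(G^*\le q^--2\rho_n)-o(1)$ and $P(G^*\le q^++2\rho_n)+o(1)$. By Lemma~\ref{l:anti}, these bounds tend to $1-\alpha-\zeta$ and $1-\alpha+\zeta$. Now let $\zeta\to0$.

For a rectangle $\mathcal A$, use Theorem~\ref{thm:main}, \eqref{eq:cond} and the fact that $-G$ has the law of $G$. Up to errors that vanish uniformly in $\mathcal A$, the sampling and posterior probabilities both lie between $P(G\in\mathcal A^{-\rho_n})$ and $P(G\in\mathcal A^{\rho_n})$, in the notation of Lemma~\ref{l:anti}. That lemma completes the proof of (b).

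For (c), choose instead $\rho_n=o(\sqrt\ell)$. Given $W$ and $(z_j)$, the diagonal entries $G_{uu}$ are independent normal variables with variances $2\sigma_u^4$. A nonzero mean can only lower the probability of a symmetric interval, so
\[
P(G^*\le t)\le\{2\Phi(Ct)-1\}^{|J|}.
\]
Hence $q^\pm\ge c'\sqrt\ell$ for a constant $c'>0$, and $\rho_n=o(q^\pm)$. If $c>1$, then $c(q^--\rho_n)-\rho_n\ge q^-$ for large $n$, so the coverage of $\mathcal B(c)$ is at least $1-\alpha-\zeta-o(1)$. If $c<1$, then $c(q^++\rho_n)+\rho_n\le q^+$ for large $n$, so it is at most $1-\alpha+\zeta+o(1)$. Let $\zeta\to0$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:low} and Proposition~\ref{prop:ex}}\label{s:low}

\subsection{Proof Strategy}

We use the integration by parts behind the van Trees inequality \citep{gl95}. Differentiating along a suitable parameter path gives the lower bound $\mathcal S_{12}^2$. We then add a derivative with respect to the unobserved factor, in a direction determined by the errors of variables $1$ and $2$. This strictly raises the bound unless the other variables carry unbounded information about each factor score.

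\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
Sufficiency is Theorem~\ref{thm:cov}(a). If the normal limit holds along every sequence, the supremum of the truncated risk has limit superior at most $1$. Necessity therefore follows from the displayed bound, applied along a subsequence on which $\kappa_n\ge\kappa$. We now prove that bound. Note that $\kappa_n\ge\kappa$ implies $\theta_n=O(\sqrt p)$.

\emph{Step 1: a prior.} Take $\Sigma=\I_p$. For each of the factors $2,\ldots,k$, reserve $\lceil\theta_n\rceil$ variables with loading $1$ on that factor and $0$ on the others. Let $1,\ldots,p'$ be the remaining variables, so that $p'/p\to1$. They load only on the first factor, with loadings
\[
e^{2t},\ e^{2t},\ e^t\beta_3,\ \ldots,\ e^t\beta_{p'} .
\]
Here the $\beta_j$ are independent $N(0,\varrho)$ with $\varrho=2\theta_n/p$. Independently, $t$ has density
\[
\varpi(t)=\frac{\sqrt n}{t_0}\cos^2\Bigl(\frac{\pi\sqrt n\,t}{2t_0}\Bigr),\qquad |t|\le t_0/\sqrt n,
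\]
for a constant $t_0$ chosen below. Its Fisher information is $\pi^2n/t_0^2$. We have $\sum_j\beta_j^2=2\theta_n\{1+o_P(1)\}$ and $\max_j\beta_j^2=O_P(\theta_n\log p/p)=o_P(1)$. So the prior probability of $\Theta_n$ tends to one. Also $\Psi_{12}=e^{4t}$, and $\mathcal S_{12}^2\to4$ uniformly in $t$.

Projecting $\wh T$ onto the range of $e^{4t}$ does not increase its error. After projection, $n(\wh T-\Psi_{12})^2/\mathcal S_{12}^2\le K:=17t_0^2$ for large $n$. It is therefore enough to bound the Bayes risk $nE(\wh T-e^{4t})^2/4$ of bounded estimators from below. The reserved variables are independent of the rest, so we condition on them and on any randomization.

\emph{Step 2: two integrations by parts.} Let $f$ be $e^t$ times the first column of $M$. Write $\phi(\cdot\,;V)$ for the $N_n(0,V)$ density. After the $\beta_j$ are integrated out, the joint density of $t$, $f$ and $y^{(1)},\ldots,y^{(p')}$ is
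\[
q=\varpi(t)\,\phi(f;e^{2t}\I_n)\prod_{j=1}^2\phi(y^{(j)}-e^tf;\I_n)\prod_{j=3}^{p'}\phi(y^{(j)};\I_n+\varrho ff^\T).
\]
Let $\Upsilon$ be the gradient in $f$ of the logarithm of the last product, and let $s=y^{(1)}+y^{(2)}-2e^tf$. Define
\begin{align*}
\Gamma_1&=q^{-1}\partial_tq=\varpi'/\varpi+(e^{-2t}\|f\|^2-n)+e^tf^\T s,\\
\Gamma_2&=q^{-1}\operatorname{div}_f(sq)=e^t(\|s\|^2-2n)-e^{-2t}f^\T s+\Upsilon^\T s .
\end{align*}
The estimator depends on neither $t$ nor $f$. The density $q$ vanishes at the endpoints in $t$ and has Gaussian decay in $f$. Hence
\begin{equation}\label{eq:ibp}
E\{(\wh T-e^{4t})\Gamma_1\}=E(4e^{4t})=4+o(1),\qquad E\{(\wh T-e^{4t})\Gamma_2\}=0 .
\end{equation}

\emph{Step 3: second moments.} The vector $s\sim N_n(0,2\I_n)$ is independent of $(t,f,\Upsilon)$, and $E(\Upsilon\mid t,f)=0$. Thus
\begin{gather*}
E\Gamma_1^2=n\{4+\pi^2/t_0^2+o(1)\},\qquad E\Gamma_1\Gamma_2=-n\{2+o(1)\},\\
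E\Gamma_2^2=n\{10+o(1)\}+2E\|\Upsilon\|^2 .
\end{gather*}
Let $V=\I_n+\varrho ff^\T$. The Fisher information of one $N_n(0,V)$ vector about $f$, in a unit direction $w$, is
\[
\varrho^2\bigl\{(w^\T V^{-1}f)^2+(w^\T V^{-1}w)(f^\T V^{-1}f)\bigr\}\le\frac{2\varrho^2\|f\|^2}{1+\varrho\|f\|^2}.
\]
Sum over $n$ coordinate directions and at most $p$ vectors. Jensen's inequality and $E\|f\|^2\le2n$ give
\[
E\|\Upsilon\|^2\le\frac{4n^2p\varrho^2}{1+2n\varrho}\le16n\,\frac{n\theta_n^2/p}{1+n\theta_n/p}=\frac{16n}{\kappa_n^2}.
\]
With $d_\kappa=\kappa^2/(10\kappa^2+32)$, it follows that
\[
\min_{c\in\mathbb R}E(\Gamma_1+c\Gamma_2)^2=E\Gamma_1^2-\frac{(E\Gamma_1\Gamma_2)^2}{E\Gamma_2^2}\le n\{4(1-d_\kappa)+\pi^2/t_0^2+o(1)\}.
\]
By \eqref{eq:ibp} and the Cauchy--Schwarz inequality,
\[
\frac n4E(\wh T-e^{4t})^2\ge\frac1{1-d_\kappa+\pi^2/(4t_0^2)}-o(1),
\]
uniformly in $\wh T$. Choose $t_0$ so that $\pi^2/(4t_0^2)=d_\kappa^2/(1+d_\kappa)$. The right side is then $1+d_\kappa-o(1)$.
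\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

\begin{proof}
(a) Let $(\wh e,\wh v)$ be the leading eigenpair of $S=\Y^\T\Y/n$, with $\sum_j\wh v_j\ge0$. The FABLE center for entry $(1,2)$ is $(n/n_\tau)^2\,\wh e\,\wh v_1\wh v_2$. The matrix $\Psi$ has leading eigenvalue $p+1$, eigengap $p$, and leading eigenvector $v_*=p^{-1/2}(1,\ldots,1)^\T$. Also $E\|S-\Psi\|_{\mathrm F}^2=O(p^2/n)$.

Weyl's inequality gives $\wh e/p=1+1/p+O_P(n^{-1/2})$. The Davis--Kahan bound $\|\wh v-v_*\|\le2^{3/2}\|S-\Psi\|/p$ \citep{yws15} and exchangeability give $E(\sqrt p\,\wh v_j-1)^2=E\|\wh v-v_*\|^2=O(1/n)$. So the center is $1+1/p+O_P(n^{-1/2})$. Theorem 3.8 of \cite{czd}, which does not require $\sqrt n/p\to0$, shows that the interval's endpoints lie within $O_P(n^{-1/2})$ of the center. Since $\sqrt n/p\to\infty$, the interval misses $\Psi_{12}=1$ with probability tending to one.

(b) Here $\kappa_n^2\le2/p$. By Proposition~\ref{prop:key}(c) and \eqref{eq:oracle}, uniformly over $u\ne v$,
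\[
\sqrt n(T_{uv}-1)=\sqrt n(\Omega-1)+z_u+z_v+z_uz_v/\sqrt n+o_P(1).
\]
The two largest of $p$ independent standard normal variables both equal $\sqrt{2\log p}+o_P(1)$. Hence the maximum of the left side is at least $\sqrt n(\Omega-1)+2\sqrt{2\log p}+2c+o_P(1)$, whereas $\max_{u\ne v}G_{uv}=W+2\sqrt{2\log p}+o_P(1)$. Let $\mathcal A$ be the rectangle on which all off-diagonal coordinates are at least $-2\sqrt{2\log p}$. Then $P(G\in\mathcal A)\to1/2$. Since $\sqrt n(\Omega-1)\Longrightarrow N(0,2)$, the left side of \eqref{eq:rect} has limit superior at most $\Phi(-\sqrt2c)<1/2$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:key} and Related Lemmas}\label{s:key}

\subsection{Proof of Proposition~\ref{prop:key}}

\begin{proof}
Let $\mathcal F$ be the $\sigma$-field generated by $M$ and the labels. Let $\Lambda_b$ and $E_b$ be the loadings and errors of group $b$.

(a) We use the matrix Chernoff bound \citep{tropp12}. For independent positive semidefinite $k\times k$ matrices of norm at most $R$, whose expected sum has smallest eigenvalue $\mu$, the sum has smallest eigenvalue below $\mu/2$ with probability at most $ke^{-\mu/(8R)}$. Applied to $\one\{b(j)=b\}\lambda_j\lambda_j^\T$, it gives
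\[
P\{s_k^2(\Lambda_b)<\theta_n/6\}\le k\exp\{-\theta_n/(24C_0^2)\}\to0 .
\]
So Lemma~\ref{l:spec} applies to each group, conditionally on the labels.

In the notation of that lemma, let $P_F$ project onto the column space of $F$. The columns of $U_b$ are eigenvectors of $FF^\T+\Delta$, with eigenvalues at least $s_k^2(F)-\|\Delta\|$. Multiplying the eigenvector equation by $\I_n-P_F$ shows that $\|(\I_n-P_F)U_b\|\le\|\Delta\|/\{s_k^2(F)-\|\Delta\|\}$. Therefore
\[
\|(\I_n-U_0U_0^\T)U_b\|\le\frac{\|(\I_n-U_0U_0^\T)F\|}{s_k(F)}+\frac{\|\Delta\|}{s_k^2(F)-\|\Delta\|}=O_P(\kappa_n).
\]
It follows that $s_k^2(R_b)=1-O_P(\kappa_n^2)$, and that $Z_b=(\I_n-U_0U_0^\T)U_bR_b^{-1}$ has norm $O_P(\kappa_n)$.

Given $\mathcal F$, the matrix $Z_b$ is a function of $E_b$, so $Z_1,Z_2,Z_3$ are conditionally independent. It depends on $U_b$ only through its column space, which is almost surely unique. Let $\mathcal R$ be orthogonal with $\mathcal RM=M$. Replacing $E_b$ by $\mathcal RE_b$ preserves its law and turns $(\Y_b,U_b,R_b,Z_b)$ into $(\mathcal R\Y_b,\mathcal RU_b,R_b,\mathcal RZ_b)$. Thus the conditional law of $Z_b$ is invariant under rotations of the $(n-k)$-dimensional orthogonal complement of the factor space.

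A coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $\sqrt{2t/d}$ in absolute value with probability at most $2e^{-t}$. So for $a\ne b$ and $\mathcal F$-measurable vectors $\beta,\beta'\in\mathbb R^k$,
\begin{equation}\label{eq:sphere}
P\Bigl\{|\beta^\T N_{ab}\beta'|>\|Z_a\beta\|\,\|Z_b\beta'\|\sqrt{2t/(n-k)}\Bigr\}\le2e^{-t}.
\end{equation}
The norm of $N_{ab}$ is at most twice the maximum of $|\beta^\T N_{ab}\beta'|$ over a $1/4$-net of the unit sphere, and such a net can be chosen with at most $9^k$ points. A union bound with $t$ a large multiple of $k$ gives $\nu=O_P(\kappa_n^2\sqrt{k/n})$. This proves (a), and shows that Proposition~\ref{prop:id} applies with probability tending to one.

(b) Put $w_j=Z_{a(j)}^\T\epsilon^{(j)}$, so that $\xi_j=m_j+w_j/\sqrt n$. Variable $j$ is not in group $a(j)$, and $U_0^\T Z_{a(j)}=0$. Hence, given $\mathcal F$, $E_{a(j)}$ and $z_1,\ldots,z_p$,
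\begin{equation}\label{eq:w}
w_j\sim N_k\bigl(0,\sigma_j^2Z_{a(j)}^\T Z_{a(j)}\bigr).
\end{equation}
Lemma~\ref{l:tail} gives $\|w_j\|=O_P(\kappa_n\sqrt{k+\ell})$, and so $\|\xi_j-\bar\lambda_j\|=O_P(h_n)$. Since $\|A_a-\I_k\|\le C\nu$, the first claim follows from \eqref{eq:id}.

For the second claim, fix $a\in\{2,3\}$ and consider all $j\le p$ with $a(j)=a$. Given $\mathcal F$ and $E_a$, the vectors $(U_0+Z_a)^\T\epsilon^{(j)}/\sigma_j$ are independent $N_k(0,\I_k+Z_a^\T Z_a)$. The matrix with these rows has norm $O_P(\sqrt p)$. Also $\|A_a\Omega^{1/2}-\I_k\|=O_P(\sqrt{k/n})$. Apply \eqref{eq:id} and add the bounds for the two values of $a$.

(c) The vectors $m_u$ have norm $O_P(1)$ and are measurable under the conditioning in \eqref{eq:w}. Thus $|m_u^\T w_v|=O_P(\kappa_n\sqrt\ell)$, including when $u=v$. Using $|w_u^\T w_v|\le\|w_u\|\|w_v\|$, we obtain
\[
\sqrt n\,|\xi_u^\T\xi_v-m_u^\T m_v|=O_P\bigl(\kappa_n\sqrt\ell+\kappa_n^2(k+\ell)/\sqrt n\bigr).
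\]
Next, for $a,a'\in\{2,3\}$,
\[
A_a^\T A_{a'}=(\I_k+N_{1a})^{-1}B(\I_k+N_{a'1})^{-1}=\I_k+\sym(N_{12}-N_{32}+N_{31})-N_{1a}-N_{a'1}+O(\nu^2)
\]
in operator norm. Each $N$ here has two distinct indices. For such matrices, \eqref{eq:sphere} and a union bound give $\sqrt n\,|\bar\lambda_u^\T N\bar\lambda_v|=O_P(\kappa_n^2\sqrt\ell)$. Since $\|\xi_j-\bar\lambda_j\|=O_P(h_n)$,
\[
\sqrt n\,|x_u^\T x_v-\xi_u^\T\xi_v|=O_P\bigl(\kappa_n^2\sqrt\ell+\sqrt n\,\nu h_n+\sqrt n\,\nu^2\bigr)=O_P\bigl(\kappa_n^2\sqrt\ell+\kappa_n^2(k+\ell)/\sqrt n\bigr).
\]
Finally $\kappa_n^2\ell/\sqrt n=o(\kappa_n\sqrt\ell)$, which proves (c).

(d) Apply Lemma~\ref{l:spec} to all $p$ variables. By Weyl's inequality, with probability tending to one,
\[
e_{k+1}-e_n\le24\bar\sigma^2(n+\sqrt{np}),\qquad e_k-e_n\ge n\theta_n/24-24\bar\sigma^2(n+\sqrt{np}).
\]
The column with the largest error variance shows that $\wh s^{\,2}\ge\bar\sigma^2\{1-o_P(1)\}$. Lemma~\ref{l:tail}(ii) gives $\wh s^{\,2}=O_P(1)$ when $\log p=O(n)$. As $n+\sqrt{np}=o(n\theta_n)$, the threshold separates the two differences with probability tending to one.
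\end{proof}

\subsection{Relevant Lemmas}

\begin{lemma}\label{l:tail}
Let $g$ be a standard Gaussian vector and $t>0$. Each of the following holds with probability at least $1-2e^{-t}$.
\begin{enumerate}
\item[(i)] For a fixed vector $\beta$, $|\beta^\T g|\le\|\beta\|\sqrt{2t}$.
\item[(ii)] For a fixed positive semidefinite $A$, $|g^\T Ag-\tr A|\le2\|A\|_{\mathrm F}\sqrt t+2\|A\|t$.
\item[(iii)] All singular values of a $d_1\times d_2$ standard Gaussian matrix, $d_1\ge d_2$, are within $\sqrt{d_2}+\sqrt{2t}$ of $\sqrt{d_1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (ii) is Lemma 1 of \cite{lm00}. For (i) and (iii), see \cite{ver18}.
\end{proof}

To obtain bounds that are uniform over $u,v\in J$, we apply this lemma to each pair, conditionally where indicated, and take a union bound with $t$ a large multiple of $\ell$.

\begin{lemma}\label{l:spec}
Suppose Assumptions~\ref{a:bd}--\ref{a:k} hold, and put $\bar\sigma=\max_j\sigma_j$. Let $I$ be a deterministic set of variables with $s_k^2(\Lambda_I)\ge\theta_n/6$. Then $\Y_I\Y_I^\T=FF^\T+c_I\I_n+\Delta$ for a scalar $c_I$ and an $n\times k$ matrix $F$, where, with probability tending to one,
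\[
s_k^2(F)\ge n\theta_n/24,\qquad \|(\I_n-U_0U_0^\T)F\|\le3C_0\sqrt n,\qquad \|\Delta\|\le12\bar\sigma^2(n+\sqrt{np}).
\]
\end{lemma}
\begin{proof}
Let $V$ be an orthonormal basis of the column space of $\Lambda_I$, and put $F=\Y_IV=M\Lambda_I^\T V+E_IV$. By Lemma~\ref{l:tail}(iii), with probability tending to one, $\|E_IV\|\le3C_0\sqrt n$ and $s_k^2(M)\ge n/2$. Since $\theta_n\to\infty$, the first two bounds follow.

Next, $\Y_I\Y_I^\T-FF^\T=E_I(\I-VV^\T)E_I^\T$. For any unit vector $x$ we have $E_I^\T x\sim N(0,\Sigma_I)$. So the quadratic form of this matrix at $x$ has the law of $g^\T Ag$, with $A=\Sigma_I^{1/2}(\I-VV^\T)\Sigma_I^{1/2}$. Set $c_I=\tr A$. Apply Lemma~\ref{l:tail}(ii) with $t=3n$ on a $1/4$-net with at most $9^n$ points. With probability at least $1-2\cdot9^ne^{-3n}$, this gives $\|\Delta\|\le2\bar\sigma^2(2\sqrt{3np}+6n)$.
\end{proof}

\begin{lemma}\label{l:chi}
Let $X_i\sim\chi^2_{d_i}$ for $i\le m$, with integers $d_i\in[n/2,3n]$ and $\log(em)=o(n)$. Let $g_i=\Phi^{-1}\{F_i(X_i)\}$, where $F_i$ is the distribution function of $X_i$. Then $g_i\sim N(0,1)$ and $\max_i|X_i-d_i-\sqrt{2d_i}\,g_i|=O_P\{\log(em)\}$.
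\end{lemma}
\begin{proof}
We use the Koml\'os--Major--Tusn\'ady quantile inequality \citep[see][]{mz12}. Let $Y$ be a standardized sum of $d$ independent copies of a variable whose moment generating function is finite near zero, and let $g$ be its quantile-coupled normal variable. Then $|Y-g|\le C(1+Y^2)/\sqrt d$ whenever $|Y|\le c\sqrt d$, with constants depending only on the law of the summands. Take $Y_i=(X_i-d_i)/\sqrt{2d_i}$, and note that $\max_iY_i^2=O_P\{\log(em)\}$ by Lemma~\ref{l:tail}(ii).
\end{proof}

\begin{lemma}\label{l:wish}
Let $k=o(n)$, and let $\Xi$ have the law of $\Omega$ or of $\wt\Omega$. Then $\|\Xi-\I_k\|$ and $|\tr\Xi-k|$ are $O_P(\sqrt{k/n})$. There is a coupling of $\Xi$ with a matrix $W$, distributed as in \eqref{eq:G}, with the following property. If $(\beta_j)_{j\in J}$ is independent of $(\Xi,W)$ and $\max_j\|\beta_j\|=O_P(1)$, then
\[
\max_{u,v\in J}\bigl|\beta_u^\T\{\sqrt n(\Xi-\I_k)-W\}\beta_v\bigr|=O_P\bigl(\sqrt{k\ell/n}+(k/n)^{1/4}\bigr).
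\]
\end{lemma}
\begin{proof}
Let $d\in\{n,n+k+1\}$. By Bartlett's decomposition, a $\mathrm{Wishart}_k(d,\I_k)$ matrix equals $\mathcal T\mathcal T^\T$, with $\mathcal T$ lower triangular. The entries of $\mathcal T$ are independent, standard normal below the diagonal, and $\mathcal T_{ii}^2\sim\chi^2_{d-i+1}$. By Lemma~\ref{l:chi}, $\mathcal T_{ii}=\sqrt n+g_i/\sqrt2+O_P(k/\sqrt n)$ uniformly in $i$.

Let $\Gamma$ be $\mathcal T$ with its diagonal replaced by $(g_i/\sqrt2)$. Then $\Gamma+\Gamma^\T$ has the law of $W$. For unit vectors $x,x'$, the variable $x^\T\Gamma x'$ is centered Gaussian with variance at most one, so a net argument gives $\|\Gamma\|=O_P(\sqrt k)$. Consequently, in operator norm,
\begin{align*}
\sqrt n(\mathcal T\mathcal T^\T/n-\I_k)&=\Gamma+\Gamma^\T+O_P(k/\sqrt n),\\
\sqrt n\{(\mathcal T\mathcal T^\T/n)^{-1}-\I_k\}&=-(\Gamma+\Gamma^\T)+O_P(k/\sqrt n).
\end{align*}
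In either case we have a coupling under which $D=\sqrt n(\Xi-\I_k)-W$ has norm $O_P(k/\sqrt n)$. In particular $\|\Xi-\I_k\|=O_P(\sqrt{k/n})$.

Both laws have mean $\I_k$. The diagonal entries of $\Omega$ are independent with variance $2/n$. By the inverse Wishart moment formulas, those of $\wt\Omega$ have variance $2/(n-2)$ and pairwise covariance $2/\{(n+1)(n-2)\}$. So $\tr\Xi-k=O_P(\sqrt{k/n})$, and $\tr D=O_P(\sqrt k)$. Combining this with $|\tr D|\le k\|D\|$,
\[
|\tr D|/k=O_P\bigl(\min\{k^{-1/2},k/\sqrt n\}\bigr)=O_P\bigl((k/n)^{1/4}\bigr).
\]

Now conjugate $\Xi$ and $W$ by the same independent Haar orthogonal matrix $\mathcal R$. This preserves both marginal laws, and it defines the final coupling. On the unit sphere, $x\mapsto x^\T Dx$ is $2\|D\|$-Lipschitz with mean $\tr D/k$. Concentration on the sphere \citep[Theorem 5.1.4]{ver18} gives, for each fixed unit vector $x$,
\[
P\Bigl\{|x^\T\mathcal R^\T D\mathcal Rx-\tr D/k|>C\|D\|\sqrt{t/k}\Bigr\}\le2e^{-t}.
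\]
Take a union bound over the directions of the vectors $\beta_u\pm\beta_v$, and polarize. The maximum in the lemma is $O_P(|\tr D|/k+\|D\|\sqrt{\ell/k})$, as claimed.
\end{proof}

\begin{lemma}\label{l:anti}
Suppose $\min_{j\in J}\|\lambda_j\|\ge c_1>0$. For a rectangle $\mathcal A$, obtain $\mathcal A^{\rho}$ and $\mathcal A^{-\rho}$ by moving every finite endpoint outward and inward by $\rho$, respectively. Then
\[
P(G\in\mathcal A^\rho\setminus\mathcal A^{-\rho})\le C\rho\sqrt{k\wedge\ell},
\]
where $C$ depends only on $c_1$.
\end{lemma}
\begin{proof}
Nazarov's inequality \citep[Lemma A.1]{cck17} states that a centered Gaussian vector $Y\in\mathbb R^d$, $d\ge2$, with variances bounded below satisfies $P(Y\le y+\rho)-P(Y\le y)\le C\rho\sqrt{\log d}$, with coordinatewise inequalities. Applying it to $(G,-G)$ gives the bound $C\rho\sqrt\ell$.

For the other bound, condition on $(z_j)$ and $(g_j)$. Write $W$ as a linear function of a standard Gaussian vector $\omega$ of dimension $d=k(k+1)/2$. Each $G_{uv}$ is affine in $\omega$, with gradient of norm at least $\|\lambda_u\|\|\lambda_v\|\ge c_1^2$. The set $\mathcal K=\{\omega:G\in\mathcal A^\rho\}$ is convex. If $G\in\mathcal A^\rho\setminus\mathcal A^{-\rho}$, then $\omega$ lies in $\mathcal K$ within distance $2\rho/c_1^2$ of its complement. By \cite{ball93}, every convex set in $\mathbb R^d$ has Gaussian surface area at most $4d^{1/4}$. The inner parallel sets of $\mathcal K$ are convex, so integrating over their boundaries bounds the conditional probability by $8d^{1/4}\rho/c_1^2\le8\rho\sqrt k/c_1^2$.
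\end{proof}

\end{document}
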